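# THE SMALLEST DETECTABLE BIAS IN CONTAMINATED HIGH-DIMENSIONAL REGRESSION WITH NORMAL CARRIERS

Claude

*Autonomous unpublished manuscript*

Yohai and Zamar showed that residual admissible regression estimates cannot have maximum bias below a quantity $a(\varepsilon)$ over an ε-contamination neighborhood. For normal errors $a(\varepsilon)$ has order $\sqrt\varepsilon$, while in fixed dimension other methods reach order ε. We show that in high dimensions $a(\varepsilon)$ can be the limit for *every* test of a proposed fit.

Let the carriers be standard normal and the error law known, symmetric and unimodal, subject to mild regularity. Suppose the fit is wrong in at most $k$ of $p$ coordinates, where $k\to\infty$, $\log k=o(\log p)$ and $k\log(p/k)/n\to R$. For every $R$ we find the exact contamination fraction at which a bias of given size becomes undetectable. It is given by a variational problem for distributions on $\mathbb R^3$.

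For normal errors, this boundary is the classical total variation modulus at $R=0$, and it equals $a(\varepsilon)$ if and only if $R$ is at least an explicit finite constant. In that range one quantile of the absolute residuals is minimax among all tests. For normal errors we also show that, without sparsity, $a(\varepsilon)$ is the boundary if and only if $n/p\to0$. With unknown carrier covariance, and under a planted biclique conjecture, it is the boundary for polynomial-time tests when $n(\log n)^4\ll k^2\ll p$ and $p$ is polynomial in $n$.

*AMS subject classifications.* 62F35, 62J05, 62C20.

*Key words and phrases.* Detection boundary, gross errors, least quantile, minimax bias, sparse regression.

**1. Introduction.** Most high breakdown regression methods judge a vector of coefficients by the sizes of its residuals. Yohai and Zamar (1993), extending Martin, Yohai and Zamar (1989), determined what this principle can achieve. Every *residual admissible* estimate has maximum bias at least $a(\varepsilon)$ under a fraction ε of gross errors, and for elliptical carriers a least α-quantile estimate attains the bound. At the normal model $a(\varepsilon)$ has order $\sqrt\varepsilon$.

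When the number of carriers is fixed, this is a limitation of the class and not of the data. The only obstacle for unrestricted procedures is the overlap of two contamination neighborhoods, which leads to a bound $b(\varepsilon)$ of order ε [Donoho and Liu (1988), He and Simpson (1993)]. That order is reached by methods which compare the residuals with projections of the carriers [Maronna and Yohai (1993)].

With many carriers, however, the relevant projection must first be found, and the outliers can be arranged to hide it. We therefore ask how large the bias of a proposed fit must be before some test can detect it. This is a high-dimensional form of the power breakdown problem of He, Simpson and Portnoy (1990).

Our main result answers the question for normal carriers, a known error law and a bias supported on $k$ coordinates, where $k\to\infty$ and $\log k=o(\log p)$. The answer is a function $B(\varepsilon,R)$ of ε and of $R=\lim k\log(p/k)/n$, and it is sharp up to an arbitrarily small change of ε. For normal errors the two classical bounds are its extreme values: $B(\varepsilon,0)=b(\varepsilon)$, and $B(\varepsilon,R)=a(\varepsilon)$ exactly when $R\ge R_0(\varepsilon)$. Beyond this critical ratio the optimality of the α-quantile criterion needs no admissibility assumption. For small ε the condition says that the expected number of outliers is at most about $0.48\,k\log(p/k)$.

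Without contamination, detection in sparse regression was studied by Ingster, Tsybakov and Verzelen (2010), Verzelen (2012) and Reeves, Xu and Zadik (2019). Diakonikolas, Kane and Stewart (2017) discovered that outliers can make testing a normal mean as demanding in the dimension as estimating it. Canonne, Hopkins, Li, Liu and Narayanan (2023) found the sample complexity of that problem up to logarithmic factors.

The closest work is that of George and Canonne (2022). They show that robust testing of a sparse mean needs $n$ of order $k\log(ep/k)$. For sparse regression with a small bias $r$ they obtain a lower bound of order $\min(k\log p,r^{-4})$, which stays bounded when $r$ is fixed. These results concern orders of magnitude and do not locate a boundary. The main difficulty in locating it is that the outlier distribution on $\mathbb R^{p+1}$ is arbitrary under both hypotheses. We prove that contaminations which act on only two directions of the carriers are least favorable.

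Our results concern tests of a given fit. They do not assert that least α-quantile *estimates* are minimax among all estimates.

Section 2 fixes the notation, and Section 3 defines $B(\varepsilon,R)$. Section 4 contains the main theorem and the critical ratio. Section 5 treats biases without sparsity and tests of limited running time. The proofs are collected in the Appendix.

**2. Definitions and notation.** Let $H_\theta$ be the distribution of $(\mathbf x,y)$ in the model

$$y=\theta'\mathbf x+u,\qquad \mathbf x\sim N(0,I_p), \tag{1}$$

where $u$ is independent of $\mathbf x$ and has a known density $f$. The following is assumed throughout.

(A) The density $f$ is even, bounded and strictly decreasing on $[0,\infty)$, and $E|u|^\kappa<\infty$ for some $\kappa>0$.

For fixed $0<\varepsilon<1/2$, the observations $Z_i=(\mathbf x_i,y_i)$, $1\le i\le n$, are independent with a common distribution in

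$$\mathscr H_\varepsilon(\theta)=\{(1-\varepsilon)H_\theta+\varepsilon H^*:\ H^*\text{ arbitrary}\}.$$

Equivalently, $H\in\mathscr H_\varepsilon(\theta)$ when $H\ge(1-\varepsilon)H_\theta$ as measures.

The proposed fit does not depend on the sample. After subtracting it we may take it to be 0, so that $y$ is its residual and $\|\theta\|$ is its bias. Let $\Theta(r)$ consist of the vectors with at most $k$ nonzero coordinates and norm at least $r>0$. The minimax sum of error probabilities is

$$\mathscr E_n(r,\varepsilon)=\inf_\psi\Big\{\sup_{H\in\mathscr H_\varepsilon(0)}E_H\psi+\sup_{\theta\in\Theta(r)}\ \sup_{H\in\mathscr H_\varepsilon(\theta)}E_H(1-\psi)\Big\}, \tag{2}$$

where ψ ranges over all randomized tests. Both $p$ and $k$ depend on $n$. A sequence of tests is *consistent* if the sum in braces tends to 0.

We write γ and φ for the standard normal law and density, KL for the Kullback–Leibler divergence and TV for the total variation distance. Let $w\sim\gamma$ be independent of $u$, let $f_r$ be the density of $u+rw$, and put

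$$F_r(v)=P(|u+rw|\le v),\qquad d(r)=\tfrac12\int|f-f_r|.$$

The function $d$ is continuous and tends to 1 as $r\to\infty$. For $v>0$, $F_r(v)$ is strictly decreasing in $r$ [Yohai and Zamar (1993), Lemma A.1]. In this notation their bound is

$$a(\varepsilon)=\sup\{r:\ (1-\varepsilon)F_r(v)+\varepsilon\ge(1-\varepsilon)F_0(v)\ \text{ for all }v\ge0\}. \tag{3}$$

Statements about $a(\varepsilon)$ will use one further condition, which holds for normal errors.

(B) For each $r>0$ there is $v_r>0$ such that $f_r\le f$ on $[0,v_r)$ and $f_r\ge f$ on $(v_r,\infty)$.

Under (B), $d(r)=\max_v\{F_0(v)-F_r(v)\}$. Hence $d$ is strictly increasing and $a(\varepsilon)$ is the root of $d(r)=\varepsilon/(1-\varepsilon)$. With $v^*=v_{a(\varepsilon)}$, the optimal quantile level of Yohai and Zamar is

$$\alpha^*=(1-\varepsilon)F_0(v^*)=(1-\varepsilon)F_{a(\varepsilon)}(v^*)+\varepsilon. \tag{4}$$

The *quantile test* rejects when the proportion of residuals with $|y_i|\le v^*$ is below $\alpha^*-n^{-1/3}$. The probability of $\{|y|\le v^*\}$ is at least $\alpha^*$ under the null hypothesis and at most $(1-\varepsilon)F_r(v^*)+\varepsilon$ under the alternative. So this test is consistent for every $r>a(\varepsilon)$, whatever $p$ and $k$ may be.

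Finally, $\mathscr H_\varepsilon(0)$ and $\mathscr H_\varepsilon(\theta)$ intersect if and only if $\|\theta\|\le b(\varepsilon)$, where

$$b(\varepsilon)=\max\{\|\theta\|:\ \mathrm{TV}(H_0,H_\theta)\le\varepsilon/(1-\varepsilon)\}. \tag{5}$$

For standard normal errors $\mathrm{TV}(H_0,H_\theta)=(2/\pi)\arctan(\|\theta\|/2)$, and so $b(\varepsilon)=2\tan\{\pi\varepsilon/(2-2\varepsilon)\}$.

**3. Concealable biases.** For $s,t\ge0$, let $P_{s,t}$ be the law of $(z,w,y)$ when $z,w,u$ are independent, $z$ and $w$ are standard normal, and

$$y=sz+tw+u.$$

For a finite measure $Q$ on $\mathbb R^3$, let $Q^\circ$ be its $(z,y)$-marginal and let

$$D(Q)=\mathrm{KL}(Q\,\|\,Q^\circ\otimes\gamma)=\int\mathrm{KL}\big(Q(dw\mid z,y)\,\|\,\gamma\big)\,dQ^\circ .$$

The functional $D$ is convex and positively homogeneous, and therefore subadditive.

DEFINITION 3.1. The pair $(s,t)$ is $(\varepsilon,R)$-*concealable* if there is a probability measure $Q$ on $\mathbb R^3$ such that

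$$Q\ge(1-\varepsilon)P_{s,t},\qquad Q^\circ\ge(1-\varepsilon)P^\circ_{0,0},\qquad D(Q)\le R. \tag{6}$$

We define

$$B(\varepsilon,R)=\sup\big\{\sqrt{s^2+t^2}:\ (s,t)\text{ is }(\varepsilon,R)\text{-concealable}\big\}. \tag{7}$$

The definition splits the bias into two orthogonal parts. The statistician can find the direction $z$ of the first part, so the outliers must make the law of $(z,y)$ compatible with the null hypothesis. The direction $w$ of the second part is spread over many coordinates. It stays hidden if each observation carries less information about it than $R$, the entropy of the support per observation.

LEMMA 3.1. *For $0\le R<\infty$ the supremum in* (7) *is finite and attained. It is nondecreasing in ε and in $R$.*

**4. The minimax result.** The first theorem says that the strategy just described succeeds, and that no other contamination does better.

THEOREM 4.1. *Assume* (A). *Let $k\to\infty$, $k/p\to0$ and $k\log(p/k)/n\to R\in[0,\infty)$.*

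(a) *If $r>B(\varepsilon,R)$, then $\mathscr E_n(r,\varepsilon)\le e^{-cn}$ for some $c>0$ and all large $n$.*

(b) *Suppose that $r\le B(\varepsilon',R)$ for some $\varepsilon'<\varepsilon$. Then there are $G\in\mathscr H_\varepsilon(0)$ and a mixture Λ of the alternative distributions $H^n$ in* (2) *such that*

$$\mathrm{KL}(\Lambda\,\|\,G^n)\le Ck(k/p)^c \tag{8}$$

*for some $C,c>0$ and all large $n$. In particular, $\mathscr E_n(r,\varepsilon)\to1$ if $\log k=o(\log p)$.*

Put $\varepsilon^*(r,R)=\inf\{\varepsilon:B(\varepsilon,R)\ge r\}$. When $\log k=o(\log p)$, the risk tends to 0 for every $\varepsilon<\varepsilon^*(r,R)$ and to 1 for every $\varepsilon>\varepsilon^*(r,R)$.

For any $k=o(p)$ covered by the theorem, the bound (8) is $o(n)$. A test of size $q_0$ and minimum power $q_1$ satisfies $q_1\log(1/q_0)\le\mathrm{KL}(\Lambda\|G^n)+\log2$. So in this whole range $\varepsilon^*(r,R)$ is the exact threshold for testing with exponentially small errors.

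We next relate $B$ to the classical bounds. Assume (B) and let $r=a(\varepsilon)$. Let $c(y)$ be the smallest $c\ge0$ for which $\int\max\{f(y-rw),c\}\,\gamma(dw)\ge f(y)$, and put

$$g(w,y)=\max\{f(y-rw),c(y)\},\qquad \bar g(y)=\int g(w,y)\,\gamma(dw)=\max\{f(y),f_r(y)\}.$$

The critical ratio is

$$R_0(\varepsilon)=(1-\varepsilon)\iint g(w,y)\log\frac{g(w,y)}{\bar g(y)}\,\gamma(dw)\,dy. \tag{9}$$

THEOREM 4.2. *Assume* (A) *and* (B).

(a) *$B(\varepsilon,0)=b(\varepsilon)$.*

(b) *$0<R_0(\varepsilon)<\infty$ and $B(\varepsilon,R)\le a(\varepsilon)$, with equality if and only if $R\ge R_0(\varepsilon)$.*

(c) *For standard normal errors, $R_0(\varepsilon)\le\frac12(1-\varepsilon)\log(1+a(\varepsilon)^2)$. As $\varepsilon\to0$,*

$$a(\varepsilon)^2\sim\frac{\varepsilon}{\varphi(1)},\qquad R_0(\varepsilon)\sim\frac{\varepsilon}{2\varphi(1)}.$$

Suppose that $\log k=o(\log p)$ and $R\ge R_0(\varepsilon)$. The quantile test detects every bias above $a(\varepsilon)$. If the contamination is increased by any fixed amount, no test does better than guessing at bias $a(\varepsilon)$. In this sense the quantile test is minimax among all tests. When $R<R_0(\varepsilon)$, strictly smaller biases can be detected by using the carriers.

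Table 1 shows the two extreme values of $B$. The values of $a(\varepsilon)$ are those tabulated by Yohai and Zamar (1993).

TABLE 1. *Extreme values of the boundary for standard normal errors*

| ε | $b(\varepsilon)$ | $a(\varepsilon)$ | Bound for $R_0(\varepsilon)$ in Theorem 4.2(c) |
|---|---|---|---|
| 0.05 | 0.17 | 0.49 | 0.10 |
| 0.10 | 0.35 | 0.77 | 0.21 |
| 0.20 | 0.83 | 1.37 | 0.42 |

For $0<R<R_0(\varepsilon)$ we have no closed form for (7). In that range the optimal test is obtained from a minimax theorem and is not explicit.

**5. Two further settings in which the residual bound is exact.** In this section the errors are standard normal.

*Biases without sparsity.* The next theorem covers $R=\infty$ for every $k$. It also shows that there is no finite critical ratio when $k=p$.

THEOREM 5.1. (a) *If $1\le k\le p$ and $n=o(k\log(ep/k))$, then $\mathscr E_n(r,\varepsilon)\to1$ for $r<a(\varepsilon)$ and $\mathscr E_n(r,\varepsilon)\to0$ for $r>a(\varepsilon)$.*

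(b) *If $k=p$ and $\liminf n/p>0$, then $\mathscr E_n(r,\varepsilon)\to0$ for some $r<a(\varepsilon)$.*

*Thus for $k=p$, $\mathscr E_n(r,\varepsilon)\to1$ for all $r<a(\varepsilon)$ if and only if $n/p\to0$.*

*Polynomial-time tests.* Now let $\mathbf x\sim N(0,\Sigma)$ under the central model, where Σ is unknown and has eigenvalues in $[1,1+a(\varepsilon)^2]$. The bias is measured by $(\theta'\Sigma\theta)^{1/2}$, and the suprema in (2) also run over Σ. The behavior of the quantile test is unchanged. If $k\log p=o(n)$ and ε is small, the sparse regression depth estimate of Gao (2020) detects biases of order ε, but it involves a search over supports.

We use the following problem. A $KN\times p$ matrix has its rows grouped into $K$ blocks of size $N$. Under the null hypothesis its entries are independent fair bits. Under the alternative, one row in each block and a set of $k$ columns are chosen uniformly, and the entries at their intersections are set to 1.

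Brennan and Bresler [(2020), Conjecture 2.3] conjecture that this problem has no consistent polynomial-time test when $K=o(\sqrt{KN})$, $k=o(\sqrt p)$, and $KN$ and $p$ are bounded by powers of each other. We allow algorithms to use real arithmetic and to sample from explicit univariate laws.

THEOREM 5.2. *Assume this conjecture. Suppose that $n(\log n)^4=o(k^2)$, $k^2=o(p)$ and $p$ is bounded by a power of $n$. In the model with unknown Σ, no polynomial-time test is consistent for any $r<a(\varepsilon)$, while the quantile test is consistent for every $r>a(\varepsilon)$.*

The theorem applies, for example, when $n=k^{3/2}$ and $p=k^3$, although then $R=0$. Computational lower bounds for robust regression, correct in order of magnitude, were given by Diakonikolas, Kong and Stewart (2019), Brennan and Bresler (2020) and Liu and Novikov (2024). Our reduction follows the method of Brennan and Bresler. The new point is that the threshold is exactly $a(\varepsilon)$.

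## APPENDIX

Lemmas A.1 and A.2 are used for the results of Sections 3 and 4.

LEMMA A.1. *Let $\mu_n$ and $\nu_n$ be subprobability measures on $\mathbb R^3$ with the same $(z,y)$-marginal $M_n$. Suppose that:*

(i) *$\limsup\mathrm{KL}(\mu_n\|\nu_n)\le R<\infty$;*

(ii) *$\int h\,d\nu_n-\int h\,d(M_n\otimes\gamma)\to0$ for every continuous $h$ on $[-\infty,\infty]^3$;*

(iii) *$\liminf\int h\,d\mu_n\ge(1-\varepsilon)\int h\,dP_{s,t}$ and $\liminf\int h\,dM_n\ge(1-\varepsilon)\int h\,dP_{0,0}^\circ$ for all continuous $h\ge0$ with compact support in $\mathbb R^3$ and $\mathbb R^2$, respectively.*

*Then $(s,t)$ is $(\varepsilon,R)$-concealable.*

PROOF. Along a subsequence, $\mu_n$ converges weakly to a measure μ on the compact cube $[-\infty,\infty]^3$. By (ii), $\nu_n\to\mu^\circ\otimes\gamma$. Lower semicontinuity of KL gives $\mathrm{KL}(\mu\|\mu^\circ\otimes\gamma)\le R$. In particular μ does not charge $w=\pm\infty$.

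Let $\mu_0$ be the restriction of μ to finite $(z,y)$. The divergence is the integral of a nonnegative function of $(z,y)$, so $D(\mu_0)\le R$. By (iii), $\mu_0$ satisfies the first two inequalities in (6). Add a multiple of $P_{0,0}$ to bring the mass to 1. Since $D(P_{0,0})=0$ and $D$ is subadditive, the result satisfies (6). □

LEMMA A.2. *If $r^2=s^2+t^2$, then*

$$1+\mathrm{TV}(P^\circ_{s,t},P^\circ_{0,0})=\iint\max\{f(y),f_t(y-sz)\}\,\gamma(dz)\,dy\ \ge\ 1+d(r), \tag{10}$$

*with strict inequality if $s>0$. If $(s,t)$ is $(\varepsilon,R)$-concealable, the left side is at most $1/(1-\varepsilon)$.*

PROOF. Since $\int f_t(y-sz)\gamma(dz)=f_r(y)$, the inequality is Jensen's. Equality requires that, for almost every $y$, the difference $f_t(y-sz)-f(y)$ be nonnegative for almost all $z$ or nonpositive for almost all $z$. If $s>0$, it is negative for large $|z|$. Equality would then make its double integral negative, whereas that integral is 0.

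The last assertion holds because the probability measure $Q^\circ$ dominates both $(1-\varepsilon)P^\circ_{s,t}$ and $(1-\varepsilon)P^\circ_{0,0}$. □

PROOF OF LEMMA 3.1. The pair $(0,0)$ is concealable. By Lemma A.2, concealable pairs satisfy $d(\sqrt{s^2+t^2})\le\varepsilon/(1-\varepsilon)<1$, so they form a bounded set. Lemma A.1, with $\mu_n=Q_n$ and $\nu_n=Q_n^\circ\otimes\gamma$, shows that the set is closed. Monotonicity is clear from (6). □

PROOF OF THEOREM 4.1(a). We use a change of measure as in strong converse proofs [Tyagi and Watanabe (2020)], the localization of Eldan (2020) and the projection argument of Diaconis and Freedman (1984).

*Step 1. Two overlapping mixtures.* Since $\varepsilon<1/2$, there are $v$ and $\bar r\ge r$ with $(1-\varepsilon)F_{\bar r}(v)+\varepsilon<(1-\varepsilon)F_0(v)$. Counting the residuals with $|y_i|\le v$ separates the null hypothesis from $\|\theta\|\ge\bar r$ with exponentially small errors. We may therefore restrict the alternative to $\Theta=\{\theta\in\Theta(r):\|\theta\|\le\bar r\}$.

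Suppose that the minimax risk against Θ is at least $e^{-o(n)}$ along a subsequence. We shall construct a concealable pair with $s^2+t^2\ge r^2$, contrary to $r>B(\varepsilon,R)$.

Add independent normal noise to all coordinates of the observations. Take its variance so small that each $H_\theta$ with $\|\theta\|\le\bar r$ changes by at most $1/n$ in total variation. This is possible because these laws form a compact subset of $L^1$. The minimax risk does not decrease, and all distributions now have Lebesgue densities.

For dominated hypotheses, the minimax sum of errors is the supremum of the total mass of $\Lambda_0\wedge\Lambda_1$ over finite mixtures $\Lambda_0$ of null laws and $\Lambda_1$ of alternative laws [Le Cam's theorem; see Kraft (1955)]. Choose mixtures for which this mass is $A\ge e^{-o(n)}$. Their components are $n$-fold product measures.

The assumptions imply $k=o(n)$. Hence, if $\tau_n\to0$ slowly enough, Θ contains a $\tau_n$-net $\mathscr N$ with

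$$\log|\mathscr N|\le k\log(ep/k)+k\log(1+2\bar r/\tau_n)=nR+o(n). \tag{11}$$

Label each component of $\Lambda_1$ by a point of $\mathscr N$ within $\tau_n$ of its parameter. From now on θ denotes this label. Define the defect of a law $G$ on $\mathbb R^{p+1}$ by

$$\Delta_\theta(G)=\sup_{0\le h\le1}\Big\{(1-\varepsilon)\int h\,dH_\theta-\int h\,dG\Big\}.$$

It is nonnegative, convex in $G$ and 1-Lipschitz for TV. The distance $\mathrm{TV}(H_\theta,H_{\tilde\theta})$ depends only on $\|\theta-\tilde\theta\|$ and tends to 0 with it. So $\Delta_\theta(G)=o(1)$ uniformly over the components $G^n$ with label θ. Likewise $\Delta_0(G)=o(1)$ uniformly over the components of $\Lambda_0$.

*Step 2. Reduction to one observation.* Draw $Z=(Z_1,\dots,Z_n)$ from $(\Lambda_0\wedge\Lambda_1)/A$. Then draw θ from the conditional law of the label given $Z$ under $\Lambda_1$. All expectations and mutual informations $I$ in this step refer to this joint law.

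The law of $(\theta,Z)$ has density at most $1/A$ with respect to its law under $\Lambda_1$. The law of $Z$ has density at most $1/A$ with respect to $\Lambda_0$. Both divergences are therefore $o(n)$.

Let $G^i$ be the conditional law of $Z_i$ given $Z_1,\dots,Z_{i-1}$, and let $G^i_\theta$ be its conditional law when θ is also given. The corresponding conditional laws under $\Lambda_0$ and $\Lambda_1$ are mixtures of the one-observation laws of their components, so their defects are $o(1)$. The chain rule for KL and Pinsker's inequality give

$$\frac1n\sum_iE\,\Delta_\theta(G_\theta^i)\to0,\qquad\frac1n\sum_iE\,\Delta_0(G^i)\to0. \tag{12}$$

Next we reveal a little information about θ. Let λ be uniform on $[0,\sqrt n]$ and let $\zeta\sim N(0,I_p)$, independently of each other and of $(\theta,Z)$. Put

$$W=\big(\lambda,\ \sqrt\lambda\,\theta+\zeta,\ \lfloor n\|\theta\|\rfloor\big).$$

Then $I(\theta;W)\le\sqrt n\,\bar r^2/2+\log(n\bar r+1)=o(n)$.

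Given $(W,Z_1,\dots,Z_{i-1})$, let $\pi_i$ be the conditional law of θ, let $C_i$ be its covariance matrix, and let $\bar G^i$ be the conditional law of $Z_i$. Since $W$ and $Z$ are independent given θ, we have $\bar G^i=\int G_\theta^i\,d\pi_i$. By the chain rule and (11),

$$\sum_iE\,\mathrm{KL}(\bar G^i\|G^i)=I(W;Z)\le I(W;\theta)=o(n), \tag{13}$$

$$\sum_iE\,\mathrm{KL}(G^i_\theta\|\bar G^i)=I(\theta;Z\mid W)\le nR+o(n). \tag{14}$$

By (13) and Pinsker's inequality, $G^i$ may be replaced by $\bar G^i$ in (12).

For a bounded random vector θ, let $C(\lambda)=\mathrm{Cov}(\theta\mid\sqrt\lambda\theta+\zeta)$. The localization identity states that

$$\frac d{d\lambda}E\operatorname{tr}C(\lambda)=-E\operatorname{tr}\big(C(\lambda)^2\big)$$

[see Eldan (2020) and El Alaoui and Montanari (2022)]. Apply it conditionally on $\lfloor n\|\theta\|\rfloor,Z_1,\dots,Z_{i-1}$ and integrate over λ. This gives $E\operatorname{tr}(C_i^2)\le\bar r^2/\sqrt n$.

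Now take $i$ uniform on $\{1,\dots,n\}$ and consider the nonnegative variables

$$U=\int\mathrm{KL}(G^i_\theta\|\bar G^i)\,d\pi_i,\qquad V=\int\Delta_\theta(G^i_\theta)\,d\pi_i+\Delta_0(\bar G^i)+\operatorname{tr}(C_i^2).$$

We have shown that $EU\le R+o(1)$ and $EV\le e_n$ for some positive $e_n\to0$. Hence some outcome has $U+V/\sqrt{e_n}\le R+o(1)$. Fix such an outcome for each $n$.

We obtain a nonrandom law π on $\mathscr N$ with covariance $C$, and laws $G_\theta$ with mixture $\bar G=\int G_\theta\,d\pi$, such that

$$\int\mathrm{KL}(G_\theta\|\bar G)\,d\pi\le R+o(1),\qquad \int\Delta_\theta(G_\theta)\,d\pi+\Delta_0(\bar G)+\operatorname{tr}(C^2)\to0. \tag{15}$$

Moreover, $\|\theta\|$ varies by at most $1/n$ on the support of π.

*Step 3. Reduction to three coordinates.* Let $\bar\theta$ be the mean of π and let $\omega=\theta-\bar\theta$. Pass to a subsequence along which $\|\bar\theta\|\to s$ and $\|\theta\|\to\rho\ge r$ on the support of π. If $\tilde\omega$ is an independent copy of ω, then

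$$E(\omega'\bar\theta)^2=\bar\theta'C\bar\theta\to0,\qquad E(\omega'\tilde\omega)^2=\operatorname{tr}(C^2)\to0.$$

It follows that $\|\omega\|^2\to t^2:=\rho^2-s^2$ in probability.

Put $z=\bar\theta'\mathbf x/s$ and $w=\omega'\mathbf x/t$. If $s$ or $t$ is 0, let the corresponding variable be an independent standard normal instead. Under $\pi(d\theta)H_\theta(d\mathbf x,dy)$, the law of $(z,w,y)$ converges to $P_{s,t}$. Under $H_0$, the law of $(z,y)$ converges to $P^\circ_{0,0}$.

For fixed $\mathbf x$, let $\Gamma_{\mathbf x}$ be the law of $w$ when $\theta\sim\pi$. If $\mathbf x\sim N(0,I_p)$, the pair $(w,\tilde w)$ obtained from two independent draws converges in law to $\gamma\otimes\gamma$. So for bounded continuous $h$, the variable $\int h\,d\Gamma_{\mathbf x}$ has mean tending to $\int h\,d\gamma$ and variance tending to 0. Thus $\Gamma_{\mathbf x}\to\gamma$ weakly in probability. Consequently there are sets $\mathscr X_n\subset\mathbb R^p$, with standard normal measure tending to 1, on which the Prokhorov distance from $\Gamma_{\mathbf x}$ to γ tends to 0 uniformly.

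Restrict the two measures $\pi(d\theta)G_\theta(d\mathbf x,dy)$ and $\pi(d\theta)\bar G(d\mathbf x,dy)$ to $\{\mathbf x\in\mathscr X_n\}$. Let $\mu_n$ and $\nu_n$ be their images under $(z,w,y)$. These have the same $(z,y)$-marginal, because $z$, $y$ and $\mathscr X_n$ do not involve θ. We check the conditions of Lemma A.1.

Write $\pi(\cdot\mid\mathbf x,y)$ for the conditional law of θ under $\pi(d\theta)G_\theta(d\mathbf x,dy)$. By data processing,

$$\mathrm{KL}(\mu_n\|\nu_n)\le\int_{\mathbf x\in\mathscr X_n}\mathrm{KL}\big(\pi(\cdot\mid\mathbf x,y)\,\|\,\pi\big)\,d\bar G\le\int\mathrm{KL}(G_\theta\|\bar G)\,d\pi,$$

so (15) gives (i). Under the product measure, the conditional law of $w$ given $(\mathbf x,y,z)$ is $\Gamma_{\mathbf x}$. This gives (ii), since the functions $h(z,\cdot,y)$ are uniformly bounded and equicontinuous. Finally, for continuous $0\le h\le1$,

$$\int h\,d\mu_n\ge(1-\varepsilon)\iint h(z,w,y)1_{\mathscr X_n}(\mathbf x)\,dH_\theta\,d\pi-\int\Delta_\theta(G_\theta)\,d\pi\ \to\ (1-\varepsilon)\int h\,dP_{s,t}.$$

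The same argument with $\Delta_0(\bar G)$ gives the second half of (iii). Hence $(s,t)$ is concealable and $s^2+t^2=\rho^2\ge r^2$, which is the required contradiction. □

PROOF OF THEOREM 4.1(b). By Lemma 3.1 there is an $(\varepsilon',R)$-concealable pair with $s^2+t^2\ge r^2$. Let $Q$ be the measure in (6), and put $M=Q^\circ$ and $\ell=dQ/d(M\otimes\gamma)$. If $R=0$, then $\ell=1$, and the construction in Step 2 gives $\Lambda=G^n$. So let $R>0$.

*Step 1. Modifying ℓ.* Write $\ell=\ell^{(1)}+\ell^{(2)}$, where $\ell^{(1)}$ is the density of $(1-\varepsilon')P_{s,t}$ and $\ell^{(2)}\ge0$. Replace $\ell^{(2)}$ by

$$\min(\ell^{(2)},N)+\int(\ell^{(2)}-N)_+\,\gamma(dw).$$

The marginal $M$ is unchanged. The new density is at most $\ell+1$ and converges to ℓ as $N\to\infty$, so its divergence converges to $D(Q)$.

Next multiply the density by $1-\eta$ and add η, where $(1-\eta)(1-\varepsilon')=1-\varepsilon$. For large $N$, the result satisfies (6) at level ε and, by convexity, has divergence strictly below $R$. We call it $Q$ again, with density ℓ.

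Now $\ell\le\ell^{(1)}+N+2$ and $\ell^{(1)}\le f(y-sz-tw)/f_t(y-sz)$. Therefore

$$\int(\ell^{(1)})^{1+\beta}\,d(M\otimes\gamma)\le\|f\|_\infty^\beta\int f_t^{1-\beta}.$$

This is finite for small $\beta>0$, by Hölder's inequality and the moment condition in (A). Hence

$$D_\beta:=\beta^{-1}\log\int\ell^{1+\beta}\,d(M\otimes\gamma)\to D(Q)\qquad\text{as }\beta\downarrow0.$$

Fix $0<\delta<1$ so small that $(1+\delta)D_\beta<R$ for $\beta=\delta(1+\delta)$.

*Step 2. The least favorable laws.* Among the coordinates $2,\dots,p$, form $j=k-1$ disjoint blocks of size $m=\lfloor(p-1)/j\rfloor$. Let $S$ contain one uniformly chosen coordinate from each block. For a nonempty set $I$ of coordinates, let $\mathbf v_I$ be its indicator vector divided by $\sqrt{|I|}$.

Under $G$, let $(x_1,y)\sim M$ and let the other carriers be independent standard normal variables. Let $G_S$ have density $\ell(x_1,\mathbf v_S'\mathbf x,y)$ with respect to $G$. By (6),

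$$G\in\mathscr H_\varepsilon(0),\qquad G_S\in\mathscr H_\varepsilon(s\mathbf e_1+t\mathbf v_S),$$

and $s\mathbf e_1+t\mathbf v_S\in\Theta(r)$. Let Λ be the average of the $G_S^n$ and let $L=d\Lambda/dG^n$. By symmetry, $\mathrm{KL}(\Lambda\|G^n)=E\log L$, where $E$ refers to $G_S^n$ for one fixed $S$.

*Step 3. The divergence.* Put

$$\ell_q(z,w,y)=\int\ell\big(z,\sqrt q\,w+\sqrt{1-q}\,w',y\big)\,\gamma(dw').$$

For $I\subset S$ let $q=|I|/j$ and $L_I=\prod_i\ell_q(x_{i1},\mathbf v_I'\mathbf x_i,y_i)$, with $L_\varnothing=1$.

Under $G_S$, the carriers outside $S\cup\{1\}$ are standard normal and independent of the rest. Integrating them out turns $dG_{S'}^n/dG^n$ into $L_{S\cap S'}$. Also $P(S\cap S'=I)\le m^{-|I|}$. Jensen's inequality and the subadditivity of $x^\delta$ give

$$E\log L\le E\log\sum_{I\subset S}m^{-|I|}L_I\le\frac1\delta\log\sum_{I\subset S}m^{-\delta|I|}EL_I^\delta. \tag{16}$$

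The variable $L_I$ is also the likelihood ratio of $G_S^n$ to $G^n$ based on the responses and the carriers in $I\cup\{1\}$. Hence

$$EL_I^\delta=\Big(\int\ell_q^{1+\delta}\,d(M\otimes\gamma)\Big)^n.$$

Fix $(z,y)$. Nelson's (1973) hypercontractive inequality states that $\|\ell_q\|_{L^{1+\delta}(\gamma)}\le\|\ell\|_{L^{1+q\delta}(\gamma)}$. Jensen's inequality for the probability measure $\ell\,d\gamma$ gives $\int\ell^{1+q\delta}d\gamma\le(\int\ell^{1+\beta}d\gamma)^{q\delta/\beta}$. Since $\int\ell^{1+\beta}d\gamma\ge1$, it follows that

$$\int\ell_q^{1+\delta}\,d\gamma\le\Big(\int\ell^{1+\beta}\,d\gamma\Big)^{q/(1+q\delta)}\le\Big(\int\ell^{1+\beta}\,d\gamma\Big)^{q}.$$

Integrate over $M$ and use the concavity of $x^q$. This yields $EL_I^\delta\le\exp(nq\beta D_\beta)$, and (16) becomes

$$\mathrm{KL}(\Lambda\|G^n)\le\frac j\delta\log\big(1+m^{-\delta}e^{n\beta D_\beta/j}\big)\le\frac j\delta\,m^{-\delta\{1-(1+\delta)D_\beta\,n/(j\log m)\}}.$$

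Since $j\log m/n\to R>(1+\delta)D_\beta$, this proves (8). If $\log k=o(\log p)$, the bound tends to 0, and $\mathscr E_n\ge1-\mathrm{TV}(\Lambda,G^n)\to1$. □

PROOF OF THEOREM 4.2. (a) If $D(Q)=0$, then $Q=Q^\circ\otimes\gamma$, so $Q$ dominates both $(1-\varepsilon)P_{s,t}$ and $(1-\varepsilon)P_{0,0}$. By (5), $\sqrt{s^2+t^2}\le b(\varepsilon)$. Conversely, if $s=b(\varepsilon)$, some probability measure $M$ dominates $(1-\varepsilon)P^\circ_{s,0}$ and $(1-\varepsilon)P^\circ_{0,0}$. Then $Q=M\otimes\gamma$ shows that $(s,0)$ is $(\varepsilon,0)$-concealable.

(b) Lemma A.2 gives $B(\varepsilon,R)\le a(\varepsilon)$. Suppose that a concealable pair has norm $r=a(\varepsilon)$. Both inequalities in that lemma are then equalities. This forces $s=0$, $t=r$ and $Q^\circ=(1-\varepsilon)\bar g(y)\,\gamma(dz)\,dy$.

Thus $Q$ has a density $(1-\varepsilon)\tilde g(z,w,y)$ with respect to $\gamma(dz)\gamma(dw)dy$, and the first two conditions in (6) become

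$$\tilde g\ge f(y-rw),\qquad\int\tilde g\,\gamma(dw)=\bar g(y).$$

If $c(y)=0$, these force $\tilde g=g$. If $c(y)>0$, then $\tilde g\ge g$ wherever $g>c(y)$. By convexity,

$$\int(\tilde g\log\tilde g-g\log g)\,\gamma(dw)\ge\int(\tilde g-g)\log\frac g{c(y)}\,\gamma(dw)\ge0.$$

So the minimum of $D(Q)$ is attained at $\tilde g=g$ and equals $R_0(\varepsilon)$. Together with Lemma 3.1, this proves the equivalence.

Where $f_r(y)>f(y)$, the function $g=f(y-rw)$ is not constant in $w$. Hence $R_0>0$. The choice $\tilde g=f(y-rw)+(f-f_r)_+(y)$ and subadditivity give $R_0\le(1-\varepsilon)D(P_{0,r})$. This is finite by the moment bound in Step 1 of the preceding proof.

(c) For normal errors $D(P_{0,r})=\frac12\log(1+r^2)$, which gives the upper bound. As $r\to0$, $f_r=\varphi+\frac12r^2\varphi''+o(r^2)$ in $L^1$. Hence $d(r)\sim\varphi(1)r^2$ and $a(\varepsilon)^2\sim\varepsilon/\varphi(1)$. It remains to show that $\liminf R_0/r^2\ge1/2$ for $r=a(\varepsilon)\to0$.

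Fix $y$, and let $Q_y$ be the law of $w$ with γ-density $g/\bar g$. Since $f_r/f\ge(1+r^2)^{-1/2}$, this law is within $r^2/2$ in total variation of $N(ry/(1+r^2),1/(1+r^2))$. For a smooth odd $h$ with compact support, the variational formula for KL gives

$$\mathrm{KL}(Q_y\|\gamma)\ge ry\int h\,dQ_y-\log\int e^{ryh}d\gamma=r^2y^2\int\big(wh-\tfrac12h^2\big)d\gamma+o(r^2).$$

Letting $h$ approach $w$ in $L^2(\gamma)$, we get $\liminf\mathrm{KL}(Q_y\|\gamma)/r^2\ge y^2/2$. Since $\bar g\ge\varphi$, Fatou's lemma completes the proof. □

PROOF OF THEOREM 5.1(a). The quantile test covers $r>a(\varepsilon)$. For $r<a(\varepsilon)$, put

$$\eta=1-(1-\varepsilon)(1+d(r))>0.$$

We spend this spare mass on cancelling a first moment, an idea of Diakonikolas, Kane and Stewart (2017). Let the law of $(w,y)$ be the sum of three parts:

1. Mass $1-\varepsilon$ follows the model $w\sim\gamma$, $y=rw+u$.
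2. A second part has $y$-density $(1-\varepsilon)(f-f_r)_+$, with $w\sim\gamma$ independently.
3. Mass η has $y$-density proportional to $|y|f_r(y)$, with $w\sim N(-\lambda\operatorname{sign}y,1)$.

The first and third parts contribute to the conditional first moment of $w$ in proportion to $yf_r(y)$. So a constant λ can be chosen to make $E(w\mid y)=0$.

The $y$-marginal $M$ has density at least $(1-\varepsilon)f$. Let ℓ be the joint density with respect to $M\otimes\gamma$. By convexity,

$$\chi:=\int\ell^2\,d(M\otimes\gamma)\le(1+r^2)+1+e^{\lambda^2}<\infty.$$

Let $G=N(0,I_p)\otimes M$, which belongs to $\mathscr H_\varepsilon(0)$. For a unit vector $\mathbf v$, the law with $G$-density $\ell(\mathbf v'\mathbf x,y)$ belongs to $\mathscr H_\varepsilon(r\mathbf v)$. The Hermite expansion of $\ell(\cdot,y)$ has constant term 1 and no linear term. Hence

$$\int\ell(\mathbf v'\mathbf x,y)\,\ell(\tilde{\mathbf v}'\mathbf x,y)\,dG\le1+\chi(\mathbf v'\tilde{\mathbf v})^2.$$

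Take $k$ blocks of size $m=\lfloor p/k\rfloor$. Let $\mathbf v$ have one entry $\pm k^{-1/2}$ in each block, with uniform position and sign. The likelihood ratio $L$ of the resulting mixture satisfies $E_GL^2\le E\exp(UT^2/k)$. Here $U=n\chi/k=o(\log(em))$, and $T$ is a sum of $J\sim\mathrm{Bin}(k,1/m)$ random signs.

Fix $0<\tau<1/2$. If $UJ/k\le\tau$, the conditional expectation given $J$ is at most $(1-2\tau)^{-1/2}$, because $T$ is sub-Gaussian with variance factor $J$. If $J=j>\tau k/U$, then $UT^2/k\le Uj$ and

$$P(J=j)\le(ek/(mj))^j\le(eU/(m\tau))^j.$$

These terms contribute at most $\sum_{j\ge1}(Ue^{1+U}/(m\tau))^j$, which tends to 0. Since τ is arbitrary, $E_GL^2\to1$, and so $\mathscr E_n\to1$. □

PROOF OF THEOREM 5.1(b). Write $a=a(\varepsilon)$ and take $r=a-\eta$, where $0<\eta<a/2$ will be chosen small. Consider $H=(1-\varepsilon)H_\theta+\varepsilon H^*$ with $\rho=\|\theta\|\ge r$. For normal errors $|\partial F_\rho(v)/\partial\rho|\le1$, so (4) gives

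$$H(|y|\le v^*)\le\alpha^*+\eta-\varepsilon H^*(|y|>v^*).$$

The quantile test is therefore uniformly consistent against all alternatives except those with

$$|\rho-a|\le\eta\quad\text{and}\quad\varepsilon H^*(|y|>v^*)\le2\eta. \tag{17}$$

It suffices to find a second test that is consistent against (17). We first estimate a direction, using a resilience argument of Steinhardt, Charikar and Valiant (2018).

For $i\le n_1=\lfloor n/2\rfloor$, put $X_i=\operatorname{sign}(y_i)1\{|y_i|>v^*\}\mathbf x_i$. Let $J_0$ consist of the indices whose observation either comes from $H_\theta$ or has $|y_i|\le v^*$. There are constants $C\ge1$ and $0<\mu<1$, independent of η, such that with probability tending to 1 uniformly over (17),

$$|J_0|\ge(1-3\eta)n_1,\qquad\Big\|\sum_{J_0}X_iX_i'\Big\|\le Cn_1,\qquad\frac1{n_1}\sum_{J_0}\frac{\theta'X_i}\rho\ge2\mu. \tag{18}$$

The first bound follows from (17). The second follows from the usual bound for the norm of a normal matrix, since $p=O(n)$. The third follows from Chebyshev's inequality, since $E(\theta'\mathbf x/\rho\mid y)=\rho y/(1+\rho^2)$ under $H_\theta$.

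Choose any set $J$ satisfying the first two bounds in (18). Put $\bar X=n_1^{-1}\sum_JX_i$ and $\mathbf e=\bar X/\|\bar X\|$. If this is impossible, let $\mathbf e$ be a fixed unit vector.

On the event (18), the Cauchy–Schwarz inequality gives $\|\bar X\|\le\sqrt C$. Applied to $J\setminus J_0$ and $J_0\setminus J$, it also gives $\|\bar X-n_1^{-1}\sum_{J_0}X_i\|\le2\sqrt{3\eta C}$. For small η, therefore,

$$\mathbf e'\theta\ge s_0:=a\mu/(2\sqrt C).$$

Condition on $\mathbf e$. In the second half of the sample, the central law of $(\mathbf e'\mathbf x,y)$ is $P^\circ_{s,t}$ with $s\ge s_0$ and $s^2+t^2=\rho^2$. By Lemma A.2, continuity and compactness, there is $c>0$ such that for small η all these pairs satisfy

$$(1-\varepsilon)\,\mathrm{TV}(P^\circ_{s,t},P^\circ_{0,0})\ge\varepsilon+c.$$

Both laws are bivariate normal. So for some set $A\subset\mathbb R^2$ defined by a quadratic inequality,

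$$(1-\varepsilon)P^\circ_{0,0}(A)-H\{(\mathbf e'\mathbf x,y)\in A\}\ge c.$$

Under the null hypothesis this difference is nonpositive for all $A$ and $\mathbf e$. Quadratic regions in the plane form a Vapnik–Chervonenkis class. Replace $H$ by the empirical law of the second half, and reject when the supremum of the difference over this class exceeds $c/2$. This test is consistent against (17). □

PROOF OF THEOREM 5.2. Let $r<a(\varepsilon)$, and use the three parts and the marginal $M$ from the proof of Theorem 5.1(a). Attach to $y$ a variable ξ, equal on the three parts to

$$ry/\sqrt{1+r^2},\qquad 0,\qquad -\lambda'\operatorname{sign}y,$$

respectively. Choose the constant $\lambda'$ so that $E(\xi\mid y)=0$.

For a unit vector $\mathbf v$, let $G_{\mathbf v}$ be the law of $(\xi\mathbf v+\zeta,y)$, where $\zeta\sim N(0,I_p)$ is independent of $(\xi,y)$. On the first part this vector is jointly normal. It follows the regression model with

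$$\Sigma=I+r^2\mathbf v\mathbf v',\qquad\theta=r\mathbf v/\sqrt{1+r^2},\qquad u\sim N(0,1).$$

Since $\theta'\Sigma\theta=r^2$, the law $G_{\mathbf v}$ belongs to the alternative whenever $\mathbf v$ has $k$ nonzero entries. The law $G=N(0,I_p)\otimes M$ belongs to the null hypothesis.

Let $N=\min\{n,\lfloor c_0k/(\log n)^2\rfloor\}$ for a small constant $c_0$, and let $K=\lceil n/N\rceil$. Then $n\le KN\le2n$ and $K=o(\sqrt n)$, so the conjecture applies. We transform its matrix into a regression sample.

First, following Ma and Wu (2015), put $\tau=1/(4\sqrt{\log(KNp)})$. Replace each 1 by a draw from $N(\tau,1)$, and each 0 by a draw from the density proportional to $(2\varphi(x)-\varphi(x-\tau))_+$. A fair bit is sent to a law whose total variation distance from γ is at most

$$\int(\varphi(x-\tau)-2\varphi(x))_+\,dx=O\big((KNp)^{-3}\big).$$

Up to $o(1)$ in total variation, we thus have a standard normal matrix with τ added to the planted entries, if there are any.

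Second, draw $y_1,\dots,y_{KN}$ independently from $M$. For each block, generate an $N\times N$ matrix $A$ with conditionally independent entries, those in row $i$ having the law of ξ given $y_i$. These entries are centered. With probability tending to 1 they are bounded by $C\sqrt{\log n}$, because $M$ has sub-Gaussian tails.

An $N\times N$ matrix with independent centered entries bounded by 1 has norm at most $C'\sqrt N$ with probability at least $1-2e^{-N}$ [Vershynin (2018), Theorem 4.4.5]. So for small $c_0$, with probability tending to 1, $\tilde A=A/(\tau\sqrt k)$ has norm at most 1 in every block. On this event, replace each $N\times p$ block $X$ by

$$\tilde AX+(I-\tilde A\tilde A')^{1/2}X^*,$$

where $X^*$ is a new standard normal matrix. Pair row $i$ with $y_i$, and keep the first $n$ pairs.

Without planting, the output is within $o(1)$ of $G^n$. With planting, let $\mathbf v$ be the normalized indicator of the planted columns. Row $i$ then has mean $A_{ij}\mathbf v$, where $j$ is the planted row of its block, and the noise is again standard normal. So the output is within $o(1)$ of a mixture of the laws $G_{\mathbf v}^n$. The transformation takes polynomial time, so a consistent polynomial-time regression test would contradict the conjecture.

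The assertion for $r>a(\varepsilon)$ follows from Section 2, since the central law of $y$ depends only on $\theta'\Sigma\theta$. □
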